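# Shattering around a typical solution of random K-SAT and K-XORSAT at large K

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution space of a random constraint satisfaction problem becomes heterogeneous before it splits into clusters. We ask when the solutions within distance $n=tN/K$ of a typical solution cease to be connected to it. Let $c=K\alpha/(2^K-1)$ for $K$-SAT and $c=K\alpha$ for $K$-XORSAT, where $\alpha$ is the constraint density. For large $K$, heterogeneity appears at bounded $c$ and clustering at $c\sim\ln K$. For fixed $t$ and $1\le c=o(\ln K)$, we prove a sharp transition on a third scale, at $c\,g(t)\sim\gamma\sqrt{\ln K}$. Here $g(t)$ is $1-e^{-t}$ or $\tanh t$, respectively, and $\gamma\approx3.134$ in both problems. Below the transition, almost every solution in the ball can reach the centre inside the ball by steps of size $nK^{-1/10}$, or of size $o(N)$ for XORSAT. Above it, almost all of the ball lies in exponentially many small components. Past the same scale, a binding field in a suitable window makes local equilibrium dynamics exponentially slow.

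## I. Introduction

The solution space of a random constraint satisfaction problem changes shape several times as the constraint density $\alpha$ grows. The best understood change is clustering, at a density $\alpha_d$. For random $K$-SAT and $K$-XORSAT we measure the density by

$$c=\frac{K\alpha}{2^K-1}\quad\text{(SAT)},\qquad c=K\alpha\quad\text{(XORSAT)}.$$

For large $K$, both problems cluster at $c\sim\ln K$ [1–4].

Zhou [5], following Zhou and Ma [6], argued that clustering has a precursor. At a density $\alpha_{cm}<\alpha_d$, the entropy becomes a non-concave function of the overlap and solution communities form. They can be detected by binding a solution to a reference solution with a field $x$.

The closest earlier work is that of Zhou and Wang [7]. From cavity computations for 3-XORSAT, they concluded that the solutions at a fixed intermediate overlap with the reference are non-ergodic as soon as $\alpha>\alpha_{cm}$. Angelini, Budzynski and Ricci-Tersenghi [8] found, also by the cavity method, that coupling two copies of a hypergraph bicolouring problem lowers its clustering threshold. Rigorous work has treated the geometry of the whole space [2–4, 9], sampling without a field up to the reconstruction threshold [10], and the existence of pairs at a given distance [11]. It has also treated the subcubes obtained by fixing most variables, which can shatter at bounded $c$ [12].

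In this paper we take a typical solution among those within distance $n$ of the reference. Can it reach the reference by small steps, without ever moving farther than $n$ from it? One might expect the answer to change at $\alpha_{cm}$ or at $\alpha_d$. For large $K$ and $n$ of order $N/K$, we show that it changes at $c\asymp\sqrt{\ln K}$, far from both, and we find the constant. The permitted step sizes are given in Theorem 1.

The new scale comes from weakly constrained variables. To approach the reference, a solution must reset some of its flipped variables, and resetting one breaks a Poisson number of constraints, with some mean $D\le c$. A fraction $\delta\approx e^{-DI(u)}$ of them break only $uD$ constraints, where $I$ is the Poisson rate function. Once these have been reset, the best available variable mends about $\ln K/\ln(1/\delta)$ constraints. The exchange therefore stops paying when $uI(u)D^2>\ln K$.

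We use the planting method of Achlioptas and Coja-Oghlan [2], and Frieze's idea of combining a weak second moment bound with concentration [13].

## II. Theory

A formula has $N$ variables and $M=\lceil\alpha N\rceil$ independent uniform constraints, each on $K$ distinct variables. The reference $\sigma^*$ is uniform in the solution space $\mathcal S$. We identify a configuration with the set $T$ of variables on which it differs from $\sigma^*$. The reference is then $\emptyset$, and the overlap with it is $q=1-2|T|/N$.

Throughout, $c=c(K)$ and $t=t(K)$ satisfy

$$1\le c=o(\ln K),\qquad \inf_K t>0,\qquad \ln t=o(\sqrt{\ln K}).\tag{1}$$

We take $K$ large, and then $N$ large depending on $K$. From now on the symbols $o,O,\Omega$ refer to $K\to\infty$ unless they carry a subscript $N$. Thus $t$ and $e^c$ are $K^{o(1)}$. "With high probability" (whp) refers to $N\to\infty$, and a quantity is *negligible* if it is $O_N(e^{-N/K^2})$.

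Put

$$n=\lfloor tN/K\rfloor,\qquad \mathcal B=\{T\in\mathcal S:|T|\le n\},\qquad D=c\,g(t),$$

where $g(t)=1-e^{-t}$ for SAT and $g(t)=\tanh t$ for XORSAT. Let

$$I(u)=1-u+u\ln u,\qquad \kappa=\max_{0<u<1}uI(u),\qquad \gamma=\kappa^{-1/2}\approx3.134 .$$

The maximum is attained at $u_*\approx0.2847$, and $I(u_*)\approx0.3577$. The size of a step is the number of variables it changes.

**Theorem 1.** *Assume (1) and fix $\varepsilon\in(0,1)$. In both problems, for all large $K$, the following hold whp.*

*(a) Suppose that $t$ is constant and $D\le(1-\varepsilon)\gamma\sqrt{\ln K}$. Then all but a negligible fraction of $\mathcal B$ is joined to the reference by paths in $\mathcal B$ with steps of size at most $nK^{-1/10}$. For XORSAT, steps of size at most $N/\ln N$ suffice.*

*(b) Suppose that $D\ge(1+\varepsilon)\gamma\sqrt{\ln K}$, and join two members of $\mathcal B$ if their distance is at most $ne^{-0.4D}$. For all but a negligible fraction of $T\in\mathcal B$, the component of $T$ lies within distance $ne^{-0.3D}$ of $T$. It has $e^{o(n)}$ members, whereas $|\mathcal B|=K^{(1+o(1))n}$.*

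Since $e^{-0.4D}=K^{-o(1)}$, the steps that fail in (b) are much longer than those that succeed in (a). For constant $t$ the threshold is therefore sharp, and it is the same for every step size between the two.

A binding field $x$ defines the law $\mu_x(T)\propto e^{Nxq}\propto e^{-2x|T|}$ on $\mathcal S$. Write $\lambda=t/K$.

**Theorem 2.** *Assume (1), fix $\varepsilon\in(0,1)$, and suppose that $t\ge\ln K$ and $c\ge(1+\varepsilon)\gamma\sqrt{\ln K}$. Let $e^{-2x}=\lambda$. In both problems, for all large $K$, the following holds whp. Any Markov chain with stationary law $\mu_x$ and steps of size at most $ne^{-0.4D}$, started from $\mu_x$, stays within distance $ne^{-0.3D}$ of its starting point for $e^{N/K^2}$ steps, except with negligible probability. Every ball of that radius has negligible $\mu_x$-mass.*

### The planted formula

Call a constraint *admissible* if $\emptyset$ satisfies it. We work with $M$ independent uniform admissible constraints.

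For XORSAT this is the gauge transformation, since the original formula is satisfiable whp [3, 4]. For SAT we use the transfer theorem of [2], as stated in [12, Theorem 4.2]. Let $K\ge4$ and $0<\rho=K\alpha/2^K<K\ln2-K^2/2^K$. Then an event that fails with probability at most $\exp(-\rho N/2^K)$ for the planted pair holds whp for a random formula with a uniform solution. All our failure probabilities for planted SAT will be negligible, so this theorem applies.

Let $m=M/(2^K-1)$ for SAT and $m=M$ for XORSAT, so that $m=cN/K+O(1)$. Each admissible constraint has mean multiplicity $p=m/\binom NK$. On a given $K$-set of variables, $T$ violates at most one admissible constraint. It violates one exactly when the $K$-set meets $T$ (SAT), or meets it in an odd number of variables (XORSAT).

Let $v(T)$ be the number of constraints violated by $T$. For $|T|=w\le2n$, a single constraint is violated with probability $\nu_w\le\min(m/M,\,0.6)$, and $|\nu_{w+1}-\nu_w|\le mK/(MN)$. The expected number $z_w=\binom Nw(1-\nu_w)^M$ of solutions of size $w$ thus satisfies

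$$z_w\ge\binom Nwe^{-2m},\qquad \frac{z_{w+1}}{z_w}=K^{o(1)}\frac N{w+1}.\tag{2}$$

Let $\Pr_T$ be the law under which the admissible constraints satisfied by $T$ have independent Poisson multiplicities of mean $p/(1-\nu_{|T|})$, and the others are absent. In the planted formula conditioned on $T\in\mathcal S$, an event has at most $O_N(\sqrt N)$ times its $\Pr_T$-probability.

We use the standard bounds

$$\Pr(\mathrm{Po}(\mu)\ge y)\le(e\mu/y)^y,\qquad \Pr(\mathrm{Po}(\mu)\le u\mu)\le e^{-\mu I(u)}$$

for $y\ge\mu$ and $u<1$, and their binomial versions. We also use *binomial replacement*: a uniform subset of prescribed size at most $K$ is a binomial subset of the same mean size, conditioned on an event of probability at least $1/K$.

### Typical solutions near the reference

Put $b=\lfloor nK^{-0.3}\rfloor$. The following lemma is proved in Sections III and IV.

**Lemma 1.** *There is an event $\mathcal R$, certain for SAT and holding whp for XORSAT, with the following property. Let $n/2\le|T|\le2n$, and reweight the planted law by $K^{-v(T)}$. Under the resulting probability law, the probability that $\mathcal R$ holds and no solution lies within distance $b$ of $T$ is at most $\exp(-nK^{-0.35})$.*

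It allows us to plant a second solution.

**Lemma 2.** *Suppose that a property of the formula and $T$ fails with $\Pr_T$-probability at most $\exp(-nK^{-1/5})$ whenever $|T|\in\mathcal W$.*

*(a) If $\mathcal W=[(1-K^{-1/5})n,\,n]$, then whp all but a negligible fraction of $\mathcal B$ has size in $\mathcal W$ and has the property. Moreover, whp*

$$\ln|\mathcal B|=\ln z_n+O(nK^{-1/4})=(1+o(1))\,n\ln K.\tag{3}$$

*(b) If $t\ge\ln K$, $e^{-2x}=\lambda$ and $\mathcal W=[n/2,2n]$, then whp the solutions that have size in $\mathcal W$ and have the property carry all but negligible $\mu_x$-mass.*

*Proof.* Fix $w\in[n/2,2n]$, and let $Z$ count the solutions of size $w$. Take two sets of this size with $j$ common elements. The events that a random constraint is violated by each of them have covariance at most $mKj/(MN)+O_N(1/N)$. For SAT, this holds because a constraint violated by both meets their intersection. For XORSAT, it holds because the covariance equals

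$$\tfrac14\left[(1-4(w-j)/N)^K-(1-2w/N)^{2K}\right]+O_N(1/N).$$

For two uniform sets $j$ is hypergeometric, so its exponential moments are at most the binomial ones. Hence

$$\frac{\mathbb EZ^2}{z_w^2}\le O_N(1)\,\mathbb Ee^{7cj}\le O_N(1)\Bigl(1+\frac wNe^{7c}\Bigr)^w\le\exp(nK^{-1+o(1)}).$$

By the Paley–Zygmund inequality, $Z\ge z_w/2$ with probability at least $\exp(-nK^{-1+o(1)})$.

Now let $f=\ln\sum_{|T|=w}K^{-v(T)}\ge\ln Z$. By Jensen's inequality, adding a constraint lowers $f$ by at most $\ln K$ times the Gibbs probability that the constraint is violated. This probability has mean $\nu_w$, whatever the other constraints are. The exposure martingale of $f$ therefore has increments at most $\ln K$ in absolute value, and total conditional variance at most $m\ln^2K$. Freedman's inequality [14] gives

$$\Pr(|f-\mathbb Ef|\ge y)\le2\exp\Bigl(-\frac{y^2}{2m\ln^2K+y\ln K}\Bigr).$$

At $y=nK^{-0.4}$ this is $\exp(-nK^{-0.8+o(1)})$. It is negligible, and it is smaller than the Paley–Zygmund bound. Thus $f\ge\ln z_w-3y$, except with negligible probability.

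We have $\mathbb Ee^f\le z_we^{3m/K}$. Lemma 1 and Markov's inequality now show that, on $\mathcal R$ and except with negligible probability, at least half of $e^f$ comes from sets within distance $b$ of a solution. Each term is at most 1, and a ball of radius $b$ has at most $(eN/b)^b$ points. Therefore

$$\#\{T\in\mathcal S:\ w-b\le|T|\le w+b\}\ \ge\ z_w\exp(-nK^{-0.29}).\tag{4}$$

For (a), take $w=n-b$. By (2), we get $|\mathcal B|\ge z_n\exp(-nK^{-1/4})$. Also $\mathbb E|\mathcal B|\le2z_n$. The expected number of members that are too small or lack the property is at most $N^2z_n\exp(-nK^{-1/5})$. Markov's inequality gives both assertions.

For (b), the sizes outside $\mathcal W$ contribute at most $(1+\lambda)^Ne^{-n/10}$ to $\sum_w\lambda^wz_w$, by a binomial tail bound. The sizes inside contribute at least $\frac12(1+\lambda)^Ne^{-2m}$, and here $m=o(n)$. Apply (4) to the $w\in\mathcal W$ that maximizes $\lambda^wz_w$. This gives

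$$\sum_{T\in\mathcal S}\lambda^{|T|}\ge\lambda^wz_w\exp(-nK^{-1/4}),$$

and Markov's inequality applies as before. ∎

For constant $t$, equation (3) reads

$$\frac KN\ln|\mathcal B|=t\ln K+t-t\ln t-c\int_0^t(1-g(s))\,ds+o(1).$$

The main term has second derivative $cg'(t)-1/t$, which is positive near $t=1$ once $c\ge3$. So the entropy seen from the reference is non-concave long before the transition of Theorem 1.

### The barrier

Suppose that $D\ge(1+\varepsilon)\gamma\sqrt{\ln K}$. Choose a constant $\eta\in(0.35,I(u_*))$ with $u_*\eta(1+\varepsilon)^2>\kappa$, and put $r=ne^{-\eta D}$.

**Lemma 3.** *Let $n/2\le|T|\le2n$ and $c\,g(K|T|/N)=(1+o(1))D$. Except with $\Pr_T$-probability at most $\exp(-nK^{-1/5})$,*

$$\sum_{T'\in\mathcal S:\ r\le|T\triangle T'|\le2r}\lambda^{|T'|-|T|}\le e^{-r}.\tag{5}$$

*Proof.* Write $T'=(T\setminus A)\cup B$, with $A\subset T$, $B\cap T=\emptyset$ and $s=|A|+|B|\le2r$. Put $\theta=2rK/N=e^{-(\eta+o(1))D}$. The variable $v(T')$ is Poisson with mean

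$$(1+o(1))\,(D|A|+c|B|).\tag{6}$$

To check (6), note that the $K$-sets meeting $A\cup B$ more than once contribute $O(cs\theta)$. Consider a $K$-set that meets it only at $i$, and write $t'=K|T|/N$.

- For SAT, the set contributes if it meets $T'$. This has probability $1-e^{-t'}+o(1)$ for $i\in A$, and probability 1 for $i\in B$.
- For XORSAT, it contributes if it meets $T$ evenly. This has probability $\frac12(1-e^{-2t'})+o(1)$ for $i\in A$, and $\frac12(1+e^{-2t'})+o(1)$ for $i\in B$.

Multiplying by $c/(1-\nu_{|T|})$ gives (6).

Let $\mathcal E$ be the event that $v(T\setminus A)\ge u_*D|A|$ whenever $r/\ln K\le|A|\le2r$. By (6), a given $A$ fails with probability at most $e^{-(I(u_*)-o(1))D|A|}$. There are at most $(2en/|A|)^{|A|}=e^{(\eta+o(1))D|A|}$ sets of its size. Since $\eta<I(u_*)$, the event $\mathcal E$ fails with probability at most $Ne^{-r/\ln K}$.

Now fix $A$ and $B$ with $r\le s\le2r$. By (6), $\Pr_T(T'\in\mathcal S)\le e^{-0.9Ds}$.

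Suppose first that $|A|\ge r/\ln K$. If $\mathcal E$ holds and $T'\in\mathcal S$, then at least $u_*D|A|$ constraints are violated by $T\setminus A$ and satisfied by $T'$. Each such constraint meets both $A$ and $B$. Their number is therefore Poisson with mean $O(c|A|\theta)$, and it is independent of the event $T'\in\mathcal S$. It reaches $u_*D|A|$ with probability at most

$$(O(\theta))^{u_*D|A|}=\exp\bigl(-(u_*\eta+o(1))D^2|A|\bigr)\le\lambda^{|A|}.$$

If instead $|A|<r/\ln K$, then simply $\lambda^{-|A|}\le e^{2s}$.

The terms of (5) at distance $s$, restricted to $\mathcal E$, therefore have expectation at most

$$e^{2s-0.9Ds}\sum_{a=0}^s\frac{(2n)^a(\lambda N)^{s-a}}{a!\,(s-a)!}\le\Bigl(\frac{4e^3n}{s}\Bigr)^se^{-0.9Ds}\le e^{-Ds/2}.$$

Sum over $s$ and apply Markov's inequality. The failure probabilities are small enough because $r=nK^{-o(1)}$. ∎

*Proof of Theorem 1(b).* By Lemmas 2(a) and 3, all but a negligible fraction of $T\in\mathcal B$ satisfy (5) and have $|T|\ge(1-K^{-1/5})n$. A member of $\mathcal B$ at distance between $r$ and $2r$ from such a $T$ would contribute at least $\lambda^{nK^{-1/5}}>e^{-r}$ to (5). So there is none, and steps of size at most $r$ cannot leave the ball of radius $r$ about $T$. Finally, $ne^{-0.4D}\le r\le ne^{-0.3D}$, and a ball of radius $ne^{-0.3D}$ has $e^{o(n)}$ points. ∎

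*Proof of Theorem 2.* Here $g(K|T|/N)=1-o(1)$ for all $|T|\ge n/2$. So Lemmas 2(b) and 3 apply, with $\varepsilon/2$ in place of $\varepsilon$.

By stationarity, a chain started at $T$ is at $T'$ at any given time with probability at most $\mu_x(T')/\mu_x(T)$. If $T$ satisfies (5), the chain is thus at distance between $r$ and $2r$ with probability at most $e^{-r}$ at each time. It cannot escape without visiting these distances, and a union bound over time proves the first assertion.

The partition sum is at least 1, so each $T$ with $|T|\ge n/2$ has mass at most $\lambda^{n/2}$. A ball with $e^{o(n)}$ points therefore has negligible mass. ∎

### A schedule for returning to the reference

Assume now the hypotheses of Theorem 1(a), so that $c=O(\sqrt{\ln K})$. Let $\delta>0$ be a sufficiently small constant, depending on $\varepsilon$ and $t$. Put

$$\xi=\varepsilon/10,\qquad \bar D=(1-5\xi)\gamma\sqrt{\ln K},\qquad k_0=\lceil ne^{-2\bar D}\rceil,\qquad k_1=\lfloor\delta n\rfloor .$$

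For $k\le k_1$ let $L_k=\ln(n/\max(k,k_0))$. Put $j_k=0$ for $k\le k_0$. For $k_0<k\le k_1$ put

$$J_k=\Bigl\lfloor\frac{(1-\xi)\ln K}{L_k+3\ln\ln K}\Bigr\rfloor,\qquad j_k=\lfloor(1-\xi)J_k\rfloor,\qquad \pi_k=\Bigl\lceil\frac k{\ln K}\Bigr\rceil .$$

**Lemma 4.** *Wherever these quantities are defined,*

$$\Pr(\mathrm{Po}(\bar D)\le j_k)\ge e^{-(1-\xi)L_k},\qquad \Bigl(\frac{\pi_kK}{4NJ_k}\Bigr)^{J_k}\ge K^{-1+\xi}.\tag{7}$$

*Proof.* In the second inequality the base is at least $e^{-L_k}(\ln K)^{-3}$, which suffices.

The first inequality is clear for $k\le k_0$. It is also clear when $j_k\ge\bar D$, since the probability is then at least $1/2$. In the remaining case, $j_k$ and $L_k$ are both of order $\sqrt{\ln K}$, and $j_kL_k=((1-\xi)^2+o(1))\ln K$. Stirling's formula and the definition of $\kappa$ give

$$-\ln\Pr(\mathrm{Po}(\bar D)=j_k)=\bar D\,I(j_k/\bar D)+O(\ln\bar D)\le\frac{\kappa\bar D^2}{j_k}+o(L_k).$$

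The right side is $\bigl((1-5\xi)^2/(1-\xi)^2+o(1)\bigr)L_k\le(1-\xi)L_k$. ∎

We will withdraw the variables of $T$ one at a time, and put the constraints that this endangers on a list. After the $k$th withdrawal, as long as the list has at least $\pi_k$ entries, we add a *helper*. This is a variable outside $T$ that clears $J_k$ entries from the list.

Suppose that the $k$th withdrawal creates at most $j_k$ entries, for every $k\le k_1$. The first $k_0$ withdrawals then break nothing. After that, give each entry created by the $k$th withdrawal the value $1/J_k$. Each withdrawal creates value at most $1-\xi$. Each helper clears value at least 1, because $J_k$ is nondecreasing. Hence, throughout stage $k$ with $k_0<k\le k_1$,

$$\#\text{remaining variables}+\#\text{helpers}\le|T|-\xi k,\qquad \#\text{entries}\le\pi_k+j_k=o(k).\tag{8}$$

It remains to prove Lemma 1 and to carry out this schedule in each problem.

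## III. Application to the random K-SAT problem

An admissible clause is a pair $(P,Q)$ of disjoint sets with $|P|+|Q|=K$ and $P\ne\emptyset$. The set $P$ holds the variables whose literals are true under $\sigma^*$. The clause is violated by $T$ exactly when $P\subset T$ and $Q\cap T=\emptyset$.

Fix $T$. The *support* of a clause is $(P\setminus T)\cup(Q\cap T)$, the set of its variables whose literals are true under $T$. Let $X_S$ count the clauses with support $S$. For $i\notin W$, put

$$Y_i(W)=\sum_{S:\ i\in S\subset W\cup\{i\}}X_S .$$

*Proof of Lemma 1 for SAT.* Poissonize the reweighted law, at a cost $O_N(\sqrt N)$. The $X_S$ become independent Poisson variables, with

$$\mathbb EX_\emptyset\le2m/K,\qquad \mathbb EX_S\le1.1\,c\,(K/N)^{|S|-1}\quad(S\ne\emptyset).$$

For $|W|\le b$, the variables $Y_i(W)$ are independent and have means at most $1.1c(1+K/N)^b\le2c$. Call $h\notin T\cup W$ *free* if $Y_h(W)=0$. By a Chernoff bound and a union bound, every $W$ with $|W|\le b$ has at least $Ne^{-2c}/4$ free variables, except with probability $\exp(-NK^{-o(1)})$.

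We modify $T$ only inside a growing set $W$, initially empty. A clause is *exposed* once its support lies in $W$. Unexposed clauses remain satisfied. We treat the exposed clauses one at a time, as follows.

- If the clause contains a free variable $h$, then $h\in Q$. Add $h$ to $W$ and to the configuration. This satisfies the clause and exposes nothing new.
- Otherwise there is a *failure*. Choose $i\in P$, which necessarily lies in $T\cup W$. Put $i$ in $W$ and exclude it from the configuration for good. If $i$ had been added to satisfy an earlier clause, apply the same exclusion step to that clause, and so on.

A chain of exclusions is finite, and it adds at most one new variable to $W$. That variable belongs to $T$. When all exposed clauses have been treated, we have a solution.

To analyse the process, reveal only the counts $X_S$ with $S\subset W\cup\{h\}$ for some $h\notin T$. Reveal the other variables of a clause only when it is treated. Stop if $|W|$ reaches $b$ or if there are fewer than $Ne^{-2c}/4$ free variables.

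When $i\in T$ joins $W$, no term of $Y_i(W)$ has been revealed. So a failure exposes a Poisson number of clauses with mean at most $2c$. Call a clause *large* if its support exceeds $K/2$ in size. The mean number of large clauses exposed by a failure is at most $1/K$, since $Kb/N=o(1)$.

Consider a clause that is not large. Its unrevealed variables form a uniform set of size at least $K/2$, conditioned on $P\ne\emptyset$. The conditioning event has probability at least $K^{-2}$. So the clause causes a failure with conditional probability at most $K^2\exp(-Ke^{-2c}/8)\le1/K$.

Put $\phi=\lceil nK^{-0.33}\rceil$. Each of the following fails with probability at most $e^{-\phi/2}$:

- $X_\emptyset\le\phi$;
- the first $\phi$ failures expose at most $20c\phi$ clauses;
- they expose fewer than $\phi/2$ large clauses;
- the first $b$ treated clauses that are not large cause fewer than $\phi/2$ failures.

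If all four hold and free variables are always plentiful, there are fewer than $\phi$ failures. The process then finishes after at most $21c\phi<b$ treatments, each of which adds at most one variable to $W$. ∎

*Proof of Theorem 1(a) for SAT.* By Lemma 2(a), we may work under $\Pr_T$ with $(1-K^{-1/5})n\le|T|\le n$. Call a clause *active* if $P\subset T$. For a set $H$ disjoint from $T$, let

$$G(H)=\{h\notin T\cup H:\ \text{no clause has }h\in P\subset T\cup H\cup\{h\}\}.$$

Put $n_0=\lceil nK^{-1/2}\rceil$. We claim that the following three properties hold, except with total probability at most $\exp(-nK^{-1/5})$.

**(i)** *There are $O(n\sqrt{\ln K})$ active clauses. Any $n_0$ variables of $T$ meet the sets $Q$ of at most $nK^{-1/6}$ of them.*

The two counts are Poisson, with means at most $2me^t$ and $2ce^tn_0$. Apply the upper tail bound, with a union over the $\exp(nK^{-1/2+o(1)})$ choices of variables.

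**(ii)** *For every $k\le k_1$ and every $A\subset T$ of size $k-1$, some $i\in T\setminus A$ has $Y_i(A)\le j_k$.*

A clause with support $S\subset T$ must contain another variable of $T$. Thus $\mathbb EX_S\le(1+o(1))D(K/N)^{|S|-1}$. The independent variables $Y_i(A)$ therefore have means at most $(1+o(1))De^{t\delta}\le\bar D$. By (7), a given $A$ fails with probability at most $\exp(-\frac n2e^{-(1-\xi)L_k})$. There are at most $\exp(ne^{-L_k}(L_k+1))$ choices of $A$. For small $\delta$, the total probability is at most $Ne^{-k_0/4}$, and $k_0=nK^{-o(1)}$.

**(iii)** *Let $(\pi,J)$ be $(n_0,1)$ or one of the pairs $(\pi_k,J_k)$. For every $H$ with $|H|\le n$ and every family of $\pi$ active clauses, some $h\in G(H)$ lies in at least $J$ of their sets $Q$.*

For fixed $H$, variables belong to $G(H)$ independently, each with probability at least $\exp(-2ce^{2t})$. So $|G(H)|\ge NK^{-o(1)}$ for all $H$, except with probability $\exp(-NK^{-o(1)})$.

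The mean number of active clauses with more than $K/2$ variables in $T$ is at most $2m\,4^K(t/K)^{K/2}$. There are fewer than $n_0/2$ of them, except with probability $e^{-n}$.

Condition on the inactive clauses, which determine every $G(H)$, and on the parts of the active clauses inside $T$. In any family of $\pi$ active clauses, at least half have parts outside $T$ of size at least $K/2$. These parts are independent uniform sets. Apply binomial replacement to them, at a cost of at most $K^\pi$. Each $h\in G(H)$ now lies in at least $J$ of them, independently, with probability at least

$$\tfrac12\bigl(\pi K/(4NJ)\bigr)^J\ge\tfrac12K^{-1+\xi}.$$

A given choice thus fails with probability at most $K^\pi\exp(-nK^{\xi-o(1)})$. By (i), there are only $e^{O(n\ln K)}$ choices. This proves (iii).

**The path.** Call $H$ *safe* if no clause has both $P\subset T\cup H$ and $P\cap H\ne\emptyset$. Safety is preserved by deleting elements and by adding an element of $G(H)$. If $H$ is safe and $T'\subset T$, then $T'\cup H$ violates only active clauses. Below, $H$ is the set of all helpers currently present, and new helpers are taken from $G(H)$.

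Withdraw the first $k_1$ variables in the order supplied by (ii). An active clause enters the list when the last variable of $Q\cap T$ is withdrawn. So withdrawing $i$ after the set $A$ creates $Y_i(A)$ entries. Property (iii) supplies the helpers, and (8) holds.

Withdraw the other variables in any order, keeping the parameters $(\pi_{k_1},J_{k_1})$. By (i), this needs only $O(n\sqrt{\ln K})/J_{k_1}=o(n)$ more helpers, and the list has length $o(n)$.

Throughout, we also use temporary helpers. Whenever $n_0$ listed clauses have no temporary helper of their own, use (iii) to give one of them such a helper. Remove it when that clause is cleared from the list. There are never more temporary helpers than entries. Only listed clauses without a temporary helper can be violated, and by (i) there are at most $2nK^{-1/6}$ of these.

Once $T$ is exhausted, delete the helpers one at a time. Subsets of a safe set are solutions, so this breaks nothing.

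We have built a sequence from $T$ to $\emptyset$ with steps of size at most $1+\ln K$. Its first $k_0$ steps are deletions and pass through solutions. All later configurations have size at most $|T|-\xi k_0/2$.

It remains to replace each later configuration $T'\cup H$ by a nearby solution. While some clause is violated, add a variable of $Q\cap G(H)$ to $H$ if there is one. Otherwise delete a variable of $P$ from $T'$. No clause is treated twice.

Since $G(H)$ only shrinks, the clauses that caused deletions all miss the current $G(H)$. By (iii), there are fewer than $n_0$ of them. Only deletions create new violations, so by (i) at most $3nK^{-1/6}$ clauses are ever violated. This bounds the number of changes. It is much less than $\xi k_0/2$, so the condition $|H|\le n$ is maintained and the resulting solution lies in $\mathcal B$.

Consecutive solutions differ in at most $7nK^{-1/6}\le nK^{-1/10}$ variables. ∎

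## IV. Application to the random K-XORSAT problem

A constraint is now a $K$-set $C$, violated by $T$ when $|C\cap T|$ is odd. Linearity gives a more precise repair. We write $\oplus$ for symmetric difference.

**Lemma 5.** *Whp all variable degrees are at most $\ln N$, and for each constraint $C$ there is a set $R_C$ that violates only $C$, with*

$$\sum_C(|R_C|-1)\le n/K,\qquad \max_C|R_C|\le N/\ln^3N .$$

*Proof.* The degree bound is standard. If $C$ contains a variable of degree one, let $R_C$ consist of that variable.

Let $E_0$ be the set of all other constraints, and put $\omega_C=\sum_{i\in C}\deg i$ for $C\in E_0$. A constraint lies in $E_0$ with limiting probability $(1-e^{-c})^K\le\exp(-K^{0.9})$. By the Cauchy–Schwarz inequality and the law of large numbers for local statistics, $\|\omega\|_1\le Ne^{-\sqrt K}$ whp.

Whp, every family of $s\le Ne^{-\sqrt K}$ constraints covers at least $7Ks/8$ variables. Indeed, the failure probability is at most

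$$\sum_s\binom Ms2^{Ks}(Ks/N)^{Ks/8}=o_N(1).$$

Such a family covers at least $3Ks/4$ variables exactly once. We can therefore order $E_0$ so that each $C\in E_0$ has a set $V_C$ of at least $3K/4$ variables that lie in no later member. The sets $V_C$ are disjoint.

Define the sets $R_C$ in this order. For any $i\in V_C$, the set

$$\{i\}\oplus\bigoplus_{C'\ni i,\ C'\ne C}R_{C'}$$

violates only $C$. Choose the $i$ that makes it smallest. Averaging over $i$ gives

$$|R_C|\le\omega_C+\sum_{C'\in E_0}\Gamma_{CC'}|R_{C'}|,$$

where $\Gamma_{CC'}=|V_C\cap C'|/|V_C|$ for $C'\ne C$ and $\Gamma_{CC}=0$.

The column sums of $\Gamma$ are at most $(K/4)/(3K/4)=1/3$, and its row sums are at most $\ln N$. The vector $(|R_C|)_{C\in E_0}$ is thus bounded by $\sum_{j\ge0}\Gamma^j\omega$, where

$$\|\Gamma^j\omega\|_1\le3^{-j}\|\omega\|_1,\qquad \|\Gamma^j\omega\|_\infty\le K(\ln N)^{j+1}.$$

The first estimate bounds the sum of the sizes. To bound the maximum, use the second estimate for $j\le\sqrt{\ln N}$ and the first for larger $j$. ∎

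Let $\mathcal R$ be the event of Lemma 5. For any set $Y$, define

$$\widehat Y=Y\oplus\bigoplus_{C\text{ violated by }Y}R_C .$$

Then $\widehat Y$ is a solution, and

$$|\widehat Y\oplus Y|\le v(Y)+n/K.\tag{9}$$

Changing one variable of $Y$ changes at most $1+N/\ln^2N$ variables of $\widehat Y$.

*Proof of Lemma 1 for XORSAT.* Under the reweighted law, $v(T)$ is binomial with mean at most $3m/K$. It exceeds $b/2$ with probability at most $e^{-b/2}$. Now use (9). ∎

*Proof of Theorem 1(a) for XORSAT.* We need two further facts.

**Helpers.** *Whp, for every $k$ and every family of $\pi_k$ constraints, more than $2n$ variables have degree exactly $J_k$ and occur only in that family.*

Apply binomial replacement to all constraints, at a cost $K^M$. By (7), each variable then qualifies independently with probability at least $K^{-1+\xi-o(1)}$. A given family fails with probability at most $K^M\exp(-nK^{\xi-o(1)})$. This beats the $N2^M$ choices, because $M=O(n\sqrt{\ln K})$.

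**Degrees.** *Whp, all but a negligible fraction of $T\in\mathcal B$ have total degree at most $\bar Dn$, and contain at least $k$ variables of degree at most $j_k$, for every $k\le k_1$.*

Under $\Pr_T$, with $|T|=(1-o(1))n$, the total degree $\sum_C|C\cap T|$ is compound Poisson with mean $(1+o(1))Dn$. Its summands have bounded exponential moments, since $t$ is constant. So it is at most $(1+\xi)Dn\le\bar D|T|$, except with probability $e^{-\Omega(n)}$.

Condition on the sizes $|C\cap T|$. The sets $C\cap T$ are then independent and uniform. The degree of each $i\in T$ is within $o_N(1)$, in total variation, of a Poisson variable with mean at most $\bar D$. By (7), the expected number of variables of degree at most $j_k$ is at least

$$\tfrac n2e^{-(1-\xi)L_k}\ge2\max(k,k_0).$$

Reveal the elements of the sets $C\cap T$ one at a time. Azuma's inequality, with increments at most 2, bounds the probability of a deficit of $k_0$ by $\exp(-k_0^2/(8\bar Dn))=\exp(-nK^{-o(1)})$. Lemma 2(a) now gives the claim.

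**The path.** Start from $Y=T$, and withdraw $k_1$ variables in order of increasing degree. The list is the set of constraints violated by $Y$. Take helpers outside $T\cup Y$, as the first fact allows. Then (8) holds.

Next put $(\pi,J)=(\pi_{k_1},J_{k_1})$, and repeat the following until $Y$ is empty.

- If $v(Y)\ge\pi$, add a helper of degree $J$ all of whose constraints are violated.
- If $0<v(Y)<\pi$, delete a variable of $Y$ that lies in a violated constraint.
- If $v(Y)=0$, delete any variable of $Y$.

Consider $\Psi=v(Y)+\sum_{i\in Y}\deg i$, which is at most $\bar Dn$ when $Y=T$. Helpers leave $\Psi$ unchanged, and deletions never increase it. A move of the second kind lowers it by at least 2. Every run of moves of the first or third kind ends in a move of the second kind or at $\emptyset$. So the process terminates.

At any time, at most $\Psi/J=o(n)$ helpers from this last phase are present, and $v(Y)\le\pi+\ln N=o(n)$. Together with (8), this gives

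$$|Y|+v(Y)\le|T|-\xi k_0/2$$

after the first $k_0$ withdrawals. During those withdrawals $\widehat Y=Y$. By (9), the sets $\widehat Y$ form a path of solutions from $T$ to $\emptyset$. All have size at most $|T|$, and the steps have size at most $1+N/\ln^2N$. ∎

For XORSAT the same argument treats the fixed-overlap subspaces of [7].

**Corollary.** *Under the hypotheses of Theorem 1(a), whp all but a negligible fraction of the XORSAT solutions of size exactly $n$ are joined to one another through solutions of size exactly $n$, by steps of size at most $N/\ln N$.*

*Proof.* Whp there are more than $3n$ isolated variables. Adding one of them extends a solution of size $w<n$ in at least $2n$ ways, and each result arises at most $n$ times. So at least half of $\mathcal B$ has size $n$.

Take two solutions of size $n$ that have the paths constructed above. These paths use no isolated variables outside the two solutions. Pad each configuration to size $n$ with an initial segment of one fixed list of the other isolated variables. This at most doubles the steps, and the two padded paths end at the same solution. ∎

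## V. Discussion

For large $K$, the ball of radius $tN/K$ about a typical solution passes through a transition of its own. The entropy seen from the reference is already non-concave at bounded $c$. Yet for fixed $t$, almost all of the ball stays connected until $c\,g(t)$ reaches $\gamma\sqrt{\ln K}$. For XORSAT, the corollary shows that non-concavity does not by itself disconnect the typical solutions at a fixed overlap. The picture proposed for $K=3$ in [7] therefore does not extend to these overlaps at large $K$.

Theorem 2 shows that the field used to detect communities can itself break ergodicity, at densities of order $\alpha_d/\sqrt{\ln K}$. For XORSAT, the difference of two coupled solutions has law $\mu_x$, so this also applies to the pair ensemble of [5]. For SAT, our results concern a fixed reference only.

Three extensions remain open. For SAT, the steps in Theorem 1(a) are a vanishing fraction of the radius but still linear in $N$, and we have not proved connectivity by single flips. We have not proved connectivity when $t$ grows with $K$. Nor have we proved fast relaxation under $\mu_x$ below the threshold.

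Finally, the results are asymptotic in $K$. The inequality $\gamma\sqrt{\ln K}<\ln K$ already requires $K>10^4$, so computations at small $K$ should not be expected to separate the scales.
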